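\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Clip}{\operatorname{Clip}}
\newcommand{\ada}{\textsc{AdaBound}}

\title{Sharp Regret of Adaptive Gradient Methods\\ with Dynamic Bound and Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\ada{} clips the learning rates of \textsc{Adam} to a shrinking band. Its original $O(\sqrt T)$ regret theorem is incorrect, and the known repair needs vanishing momentum and a band of relative width $\delta_t=O(1/t)$. We determine exactly which monotone schedules give $O(\sqrt T)$ regret, in terms of the width $\delta_t$ and the forgetting rate $\theta_t=1-\beta_{2t}$. On stochastic convex problems the regret is $O(\sqrt T+\sum_t\min\{\delta_t,\sqrt{\delta_t\theta_t}\})$. This holds on every compact convex set, with constant momentum, without smoothness, and with only a second moment of the gradients. Under quadratic growth each summand is squared. For adversarial losses the summand is $\min\{\delta_t,\theta_t\sqrt t\}$ instead. Lower bounds show that each summand is sharp. The default bound functions of \ada{} lie on the stochastic threshold. With the usual debiasing, their worst regret over all $\beta_2\in[1/2,1)$ is $O(\sqrt T)$ for stochastic losses and $\Theta(T^{3/4})$ for adversarial ones.
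\end{abstract}

\section{Introduction}

\textsc{Adam} \citep{adam} scales each coordinate by a moving average of squared gradients. The resulting learning rates can oscillate in step with the gradients, and the method can then suffer linear regret on convex problems \citep{reddi,heilman}. \citet{luo} proposed to confine the learning rates between two functions $\eta_l(t)\le\eta_u(t)$ that approach each other. The main theorem on their method \ada{} (their Theorem~4) asserts $O(\sqrt T)$ regret for all monotone bound functions with a common limit, provided that the momentum decays.

\citet{savarese} showed that this theorem is false. He recovered the rate under an assumption that forces the relative width $\delta_t=\eta_u(t)/\eta_l(t)-1$ to be $O(1/t)$, and left general bound functions open. His argument uses only that the learning rates lie in the band. For the default bound functions it gives regret of order $\sqrt T/(1-\beta_2)$. At $\beta_2=0.999$ this says nothing about roughly the first million steps.

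The learning rates of \ada{} obey a second constraint: in one step they move by about $\theta=1-\beta_2$ at most. In this paper we find how the two constraints combine. Against an adversary they act separately, and $O(\sqrt T)$ regret needs a narrow band or a very long memory. With stochastic losses they multiply, and $\delta_t\theta=O(1/t)$ is enough. The default bound functions have $\delta_t\approx 2/(\theta t)$, so they meet this condition uniformly in $\beta_2$.

We first construct problems on which an oscillating learning rate causes excess regret. We then prove matching upper bounds. The main step shows that stochastic iterates stay within a diffusive distance of their own moving average, even for nonsmooth objectives. Table~\ref{tab} lists the resulting conditions.

\begin{table}[h]
\centering
\caption{Conditions for $O(\sqrt T)$ regret when $\delta_t\asymp t^{-a}$ and $1-\beta_{2t}\asymp t^{-b}$. Constant $\beta_2$ is $b=0$.}
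\label{tab}
\small
\begin{tabular}{lllll}
\toprule
&Losses&Momentum&Condition&Necessary?\\
\midrule
\citet{savarese}&adversarial&decaying&$a\ge1$&no\\
This paper&adversarial&may be constant&$a\ge1/2$ or $b\ge1$&yes\\
This paper&stochastic&may be constant&$a\ge1/2$ or $a+b\ge1$&yes\\
This paper&stochastic, quadratic growth&may be constant&$a\ge1/4$ or $a+b\ge1/2$&yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Notations and Preliminaries}

\textbf{Notations}\quad
Powers, quotients, the product $\odot$ and $\Clip(x,l,u)=\max\{l,\min\{x,u\}\}$ act coordinatewise, and $\alpha/0=\infty$. We write $\|x\|$ for the Euclidean norm and $\|x\|_J^2=\langle x,Jx\rangle$. The feasible set $\F\subset\R^d$ is compact and convex, with Euclidean diameter at most $D$. The projection onto it in the norm $\|\cdot\|_J$ is $\Pi_{\F,J}$.

\medskip\noindent
\textbf{The method and its schedules}\quad
Algorithm~\ref{alg} with $\theta_t=1-\beta_2$ is the method of \citet{luo}. We let $\theta_t$ vary. In particular, $\theta_t=(1-\beta_2)/(1-\beta_2^t)$ makes $v_t$ the debiased second moment of \textsc{Adam}.

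\begin{algorithm}[h]
\caption{\ada{}}\label{alg}
\begin{algorithmic}[1]
\State Take $x_1\in\F$, $\alpha>0$ and $m_0=v_0=0$
\For{$t=1,2,\dots$}
\State Receive the gradient $g_t$ at $x_t$
\State $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t$ and $v_t=(1-\theta_t)v_{t-1}+\theta_tg_t^2$
\State $\hat\eta_t=\Clip(\alpha/\sqrt{v_t},\eta_l(t),\eta_u(t))$ and $\eta_t=\hat\eta_t/\sqrt t$
\State $x_{t+1}=\Pi_{\F,\mathrm{diag}(\eta_t^{-1})}(x_t-\eta_t\odot m_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

All schedules are deterministic and satisfy the following throughout:
\begin{itemize}
\item $0<\eta_l\le\eta_u<\infty$, with $\eta_l$ non-decreasing and $\eta_u$ non-increasing;
\item $\theta_t\in(0,1]$ is non-increasing;
\item $\beta_{1t}\in[0,\beta_1]$ is monotone, possibly constant, and $\beta_1<1$.
\end{itemize}
We need neither a common limit of the bounds nor $\beta_1<\sqrt{\beta_2}$. The band is \emph{$(L,U)$-bounded from time $\tau$} if $0<L\le\eta_l(t)\le\eta_u(t)\le U$ for $t\ge\tau$. Every band is $(\eta_l(1),\eta_u(1))$-bounded from time $1$. Our results involve
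\[
\delta_t=\frac{\eta_u(t)}{\eta_l(t)}-1,\qquad
\eps_t=\min\{\delta_t,\sqrt{\delta_t\theta_t}\},\qquad
\bar\eps_t=\min\{\delta_t,\theta_t\sqrt t\}.
\]

\noindent
\textbf{Online convex problems}\quad
Here $g_t\in\partial f_t(x_t)$ for arbitrary convex losses $f_t$, and $\|g_t\|\le G$. The regret is $R_T=\sup_{x\in\F}\sum_{t\le T}(f_t(x_t)-f_t(x))$.

\medskip\noindent
\textbf{Stochastic convex problems}\quad
Let $f$ be convex and continuous on $\F$, with minimum $f^*$ and set of minimizers $\mathcal S$. Let $\E_t$ be expectation given everything before $g_t$ is drawn. We assume
\[
\E_tg_t\in\partial f(x_t),\qquad \E_t\|g_t\|^2\le G^2,
\]
and set $\bar R_T=\sum_{t\le T}(\E f(x_t)-f^*)$. If $g_t\in\partial f_t(x_t)$ for convex losses with $\E_tf_t=f$, such as i.i.d.\ losses, this is the expected regret against a minimizer of $f$. The averaged iterate has expected error at most $\bar R_T/T$.

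For $2\le p<\infty$, the problem has \emph{growth $(p,\lambda)$} if $f(x)-f^*\ge\lambda\dist(x,\mathcal S)^p$ on $\F$. The case $p=\infty$ means that no growth is assumed. We put $p'=p/(p-1)$, with $\infty'=1$.

\section{The Excess Regret Caused by Oscillating Learning Rate}

We first ask how much harm a learning rate can do if it stays in a band of width $\delta$ and moves at speed $\theta<\delta$. It needs about $k=\delta/\theta$ steps to cross the band. The examples of \citet{reddi} correlate the learning rate with individual gradients. We correlate it with the position of the iterate over $k$ steps.

Consider $f(x)=\mu|x_1-x_2|$ in the plane, with $\mu=k^{-1/2}$ and gradient noise of unit size. The iterate tends to stay on one side of the diagonal for about $k$ steps. This leaves time for the noise magnitudes to lower the learning rate of the larger coordinate and raise that of the smaller one. The larger coordinate then descends slowly while the smaller one climbs quickly. On both sides of the diagonal, $x_1+x_2$ is therefore pushed upward with a force of order $\delta\mu=\sqrt{\delta\theta}$. The mechanism resembles a Brownian ratchet \citep{reimann}. Adding a potential that penalizes this drift gives the following result.

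\begin{theorem}\label{th:ls}
Fix $\alpha,\beta_1,L,U$, $r>0$ and $p\in[2,\infty]$. There are $G,\lambda,M,c>0$, depending only on these, with the following property. If the band is $(L,U)$-bounded from time $T/4$ and $\eps_T\ge M/\sqrt T$, then some stochastic problem on $[-r,r]^2$ with growth $(p,\lambda)$, $\|g_t\|\le G$ and initial point $0$ has
\[
\bar R_T\ge c\,T\eps_T^{p'}.
\]
\end{theorem}

An adversary is not limited to diffusion. It can move the iterate in one direction for $k$ steps, and only the size of the domain restrains it.

\begin{theorem}\label{th:lo}
Fix $\alpha,\beta_1,L,U$ and $r>0$. There are $G,M,c>0$, depending only on these, with the following property. If the band is $(L,U)$-bounded from time $T/4$ and $\bar\eps_T\ge M/\sqrt T$, then some sequence of linear losses on $[-r,r]$ with $|g_t|\le G$ and initial point $0$ has
\[
R_T\ge c\,T\bar\eps_T.
\]
\end{theorem}

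All proofs are in the appendix. The hard problems depend on $T$ and on the schedules, while their constants do not. The constant $G$ cannot be arbitrarily small, since small gradients keep every learning rate at its upper bound.

\section{Regret Analysis with Dynamic Bound and Long Memory}

Our main theorem shows that these two constructions describe the worst case.

\begin{theorem}\label{th:main}
Let the band be $(L,U)$-bounded from time $1$. For every $T$, Algorithm~\ref{alg} satisfies the following.
\begin{enumerate}
\item[(a)] On every stochastic problem with growth $(p,\lambda)$, where $p\in[2,\infty]$,
\[
\bar R_T\le C\Big(\sqrt T+\sum_{t=1}^T\min\big\{\delta_t,\sqrt{\delta_t\theta_t}\big\}^{p'}\Big).
\]
\item[(b)] On every online problem,
\[
R_T\le C\Big(\sqrt T+\sum_{t=1}^T\min\big\{\delta_t,\theta_t\sqrt t\big\}\Big).
\]
\end{enumerate}
The constant $C$ depends only on $D,G,\alpha,\beta_1,L,U$, and in (a) on $p,\lambda$ when $p<\infty$. In particular, it does not depend on $d$ or on $(\theta_t)$.
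\end{theorem}

\begin{corollary}\label{cor}
Fix the schedules and $p\in[2,\infty]$.
\begin{enumerate}
\item[(a)] The worst-case stochastic regret is $O(\sqrt T)$ for all $D,G,\lambda$ if and only if $\eps_t^{p'}=O(t^{-1/2})$.
\item[(b)] The worst-case online regret is $O(\sqrt T)$ for all $D,G$ if and only if $\bar\eps_t=O(t^{-1/2})$.
\end{enumerate}
\end{corollary}

Sufficiency follows from Theorem~\ref{th:main}. For necessity, apply Theorem~\ref{th:ls} or~\ref{th:lo} at horizons along which $\sqrt T\eps_T^{p'}$ or $\sqrt T\bar\eps_T$ tends to infinity. In the first case $\sqrt T\eps_T\to\infty$ too, because $\eps_T$ is bounded.

The theorems also give the rate when these conditions fail. If $\delta_t\asymp t^{-a}$ and $\theta_t\asymp t^{-b}$ with $a,b\ge0$, the worst-case stochastic and online regrets have orders
\[
T^{\,1-p'\max\{a,\,(a+b)/2\}}\qquad\text{and}\qquad T^{\,1-\max\{a,\,b-1/2\}},
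\]
respectively, whenever the exponent exceeds $1/2$. Here the problem classes are taken large enough to contain the examples above.

We now compare with earlier work. The closest result is that of \citet{savarese}, who assumes that $t/\eta_l(t)-(t-1)/\eta_u(t-1)$ is bounded above. For monotone bounds this implies $\delta_t=O(1/t)$. His bound also contains $\sum_{t,i}\beta_{1t}/\eta_{t,i}$, which has order $T^{3/2}$ for constant momentum. \citet{alacaoglu} removed the corresponding term for \textsc{AMSGrad} and related methods, and we use their treatment of momentum. Their regret bounds rely on monotone learning rates, which \ada{} does not have.

Bounded learning rates have also been studied for smooth nonconvex objectives \citep{barakat,guo,liu}, and a large $\beta_2$ is known to help \textsc{Adam} on smooth problems \citep{zaheer,zhang}. Those analyses rest on a descent inequality that is unavailable here. In its place we use the moving average of the iterates as a comparator. This is a variant of the idea of \citet{shamir}, who compare SGD with its own past iterates.

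\section{The Default Bound Functions}

With $\theta=1-\beta_2$, \citet{luo} use
\begin{equation}\label{eq:default}
\eta_l(t)=\alpha^*\Big(1-\frac1{\theta t+1}\Big),\qquad
\eta_u(t)=\alpha^*\Big(1+\frac1{\theta t}\Big).
\end{equation}
Increasing $\beta_2$ widens this band and slows the learning rates by the same factor. On stochastic problems the two effects cancel.

\begin{theorem}\label{th:def}
Use \eqref{eq:default} with $\beta_2\in[1/2,1)$ and the debiased second moment, and assume $\|g_t\|\le G$. There is a constant $C=C(d,D,G,\alpha,\alpha^*,\beta_1)$ such that, for all $T$ and $\beta_2$,
\[
\bar R_T\le C\sqrt T\quad\text{on stochastic problems},\qquad
R_T\le CT^{3/4}\quad\text{on online problems}.
\]
For suitable $G$, the order $T^{3/4}$ is attained at $1-\beta_2=T^{-3/4}$. Without debiasing, both upper bounds hold with an additional term $C\theta^{-1/2}\log(2/\theta)$.
\end{theorem}

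Thus the factor $1/(1-\beta_2)$ in the bound of \citet{savarese} can be removed for stochastic losses. For adversarial losses, no $O(\sqrt T)$ bound is uniform in $\beta_2$.

\section{Future Work}

The noise in Theorem~\ref{th:ls} depends on the past. Appendix~\ref{app:ls} also realizes it by a memoryless stochastic subgradient oracle in dimension three. We do not know whether the bound is attained when each sample is the gradient of an i.i.d.\ convex loss. Growth exponents below two and unbounded feasible sets are also outside our results.

\section{Conclusion}

We gave necessary and sufficient conditions on monotone schedules for \ada{} to have $O(\sqrt T)$ regret, with sharp rates for power schedules that violate them. In the stochastic setting the width of the band can be traded against the memory of the second moment. The default bound functions make exactly this trade.

\appendix
\section*{Appendix}

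The letters $C,c$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on the parameters allowed in the theorem being proved.

\section{Auxiliary Lemmas}

Put
\[
s_t=\frac{\eta_u(t)}{\sqrt t},\qquad J_t=\mathrm{diag}\Big(\frac{\eta_u(t)}{\hat\eta_t}\Big),\qquad
\kappa_t=1+\delta_t,\qquad \gamma_t=\frac{\beta_{1t}}{1-\beta_{1t}}.
\]
Then $s_t$ decreases, $I\preceq J_t\preceq\kappa_tI$, and $x_{t+1}=\Pi_{\F,J_t}(x_t-s_tJ_t^{-1}m_t)$. The sequence $\gamma_t$ is bounded and monotone. By convexity, $\|m_t\|\le G$ in the online setting and $\E\|m_t\|^2\le G^2$ in the stochastic setting.

\begin{lemma}[standard; see \citealp{duchi}]\label{lem:step}
For $y\in\F$,
\[
2s_t\langle m_t,x_t-y\rangle\le\|x_t-y\|_{J_t}^2-\|x_{t+1}-y\|_{J_t}^2+s_t^2\|m_t\|^2_{J_t^{-1}}.
\]
Moreover, $\|x_{t+1}-x_t\|\le\|x_{t+1}-x_t\|_{J_t}\le s_t\|m_t\|_{J_t^{-1}}\le s_t\|m_t\|$.
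\end{lemma}
\begin{proof}
The projection is nonexpansive in $\|\cdot\|_{J_t}$, so $\|x_{t+1}-y\|_{J_t}\le\|x_t-y-s_tJ_t^{-1}m_t\|_{J_t}$. Square this for the first claim, and take $y=x_t$ for the second.
\end{proof}

\begin{lemma}[after \citealp{alacaoglu}]\label{lem:mom}
For numbers $\pi_t$ and vectors $h_t$, with $\tilde\gamma_t=\pi_t\gamma_t$,
\begin{align*}
\sum_{t=a}^b\pi_t\langle g_t-m_t,h_t\rangle
={}&\tilde\gamma_b\langle m_b,h_b\rangle-\tilde\gamma_a\langle m_{a-1},h_a\rangle\\
&+\sum_{t=a}^{b-1}\big[(\tilde\gamma_t-\tilde\gamma_{t+1})\langle m_t,h_t\rangle+\tilde\gamma_{t+1}\langle m_t,h_t-h_{t+1}\rangle\big].
\end{align*}
\end{lemma}
\begin{proof}
Use $g_t-m_t=\gamma_t(m_t-m_{t-1})$ and sum by parts.
\end{proof}

\begin{lemma}\label{lem:J}
For $t\ge2$ we have $J_t\succeq(1-\theta_t)(\kappa_t/\kappa_{t-1})J_{t-1}$ and
\[
-(\kappa_t\theta_t+\delta_{t-1}-\delta_t)I\preceq J_t-J_{t-1}\preceq\frac{\eta_u(t)^2}{2\alpha^2}\,\theta_t\|g_t\|^2I.
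\]
\end{lemma}
\begin{proof}
The diagonal entries are $J_{t,i}=\Clip(\eta_u(t)\sqrt{v_{t,i}}/\alpha,1,\kappa_t)$. Let $\chi=(1-\theta_t)\kappa_t/\kappa_{t-1}\le1$. Since $\eta_u(t)/\eta_u(t-1)\ge\kappa_t/\kappa_{t-1}$, each of the three arguments is at least $\chi$ times its value at time $t-1$. Thus $J_{t,i}\ge\chi J_{t-1,i}$, and
\[
J_{t-1,i}-J_{t,i}\le(1-\chi)\kappa_{t-1}=\kappa_t\theta_t+\delta_{t-1}-\delta_t.
\]
As $\eta_u$ and $\kappa$ do not increase, $J_{t,i}^2\le J_{t-1,i}^2+\eta_u(t)^2\theta_tg_{t,i}^2/\alpha^2$. The upper bound follows because $J_{t,i}+J_{t-1,i}\ge2$.
\end{proof}

\noindent\textbf{Common setting for the lower bounds}\quad
In the rest of this section and in Appendices~\ref{app:ls} and~\ref{app:lo}, write
\[
\delta=\delta_T,\quad\theta=\theta_T,\quad s=T^{-1/2},\quad n_0=\lceil T/4\rceil,\quad n=\lceil T/2\rceil,\quad k=\zeta^{-2}\max\{1,\delta/\theta\}.
\]
Here $\zeta>0$ is a sufficiently small constant, and we take $M=\zeta^{-4}$. Until $\zeta$ is fixed at the end of each proof, $C$ and $c$ do not depend on it. Since $\delta\le U/L$, the hypothesis of either theorem gives
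\begin{equation}\label{eq:scales}
s\le C\zeta^4,\qquad\theta T\ge c\zeta^{-4},\qquad k/T\le C\zeta^2,\qquad\delta/k=\zeta^2\min\{\delta,\theta\}.
\end{equation}
The next lemma prescribes the learning rates through the gradient magnitudes and leaves the signs free.

\begin{lemma}\label{lem:steer}
Let $\rho_{t,i}\in[\eta_l(T),\eta_u(T)]$ for $n-1\le t\le T$, with $|\rho_{t,i}-\rho_{t-1,i}|\le U\delta/k$. There are $A_{t,i}\in[\alpha/(2U),2\alpha/L]$, determined by $\rho_{n-1},\dots,\rho_{\max\{t,n-1\}}$, with the following property. If $g_t=0$ for $t<n_0$ and $|g_{t,i}|=A_{t,i}$ for $n_0\le t\le T$, then $\hat\eta_t=\rho_t$ for $n-1\le t\le T$. Also, $\hat\eta_{t,i}$ has total variation at most $3U$ on $n_0\le t<n$.
\end{lemma}
\begin{proof}
Drop the index $i$ and let $V_t=\alpha^2/\rho_t^2$. Set
\[
A_t^2=\frac{V_{n-1}}{1-\prod_{j=n_0}^{n-1}(1-\theta_j)}\quad(n_0\le t<n),\qquad
A_t^2=V_{t-1}+\frac{V_t-V_{t-1}}{\theta_t}\quad(t\ge n).
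\]
By \eqref{eq:scales} and $\theta_t\ge\theta$, the product is at most $1/2$ and the last fraction is $O(\zeta^2)$. So $A_t$ lies in the stated range. We get $v_t=V_t$ for $t\ge n-1$. The bands are nested, so $\hat\eta_t=\rho_t$.

On $n_0\le t<n$, we have $\hat\eta_t=\Clip(\Clip(\alpha/\sqrt{v_t},L,U),\eta_l(t),\eta_u(t))$. The three arguments are monotone with values in $[L,U]$, and $\Clip$ is $1$-Lipschitz in each.
\end{proof}

To handle momentum we use the usual auxiliary iterate \citep[see][]{chen}
\[
X_t=x_t-\gamma_{t-1}\eta_{t-1}\odot m_{t-1}.
\]
Let $\nu_t=x_t-\eta_t\odot m_t-x_{t+1}$ be the correction made by the projection. From $(1+\gamma_t)m_t=\gamma_tm_{t-1}+g_t$ we obtain
\begin{equation}\label{eq:X}
X_{t+1}=X_t-\eta_t\odot g_t+e_t-\nu_t,\qquad e_t=(\gamma_{t-1}\eta_{t-1}-\gamma_t\eta_t)\odot m_{t-1}.
\end{equation}
In the situation of Lemma~\ref{lem:steer} with $d\le2$, the vectors $X_t-x_t$, $x_{t+1}-x_t$, $\nu_t$ and $e_t$ are all $O(s)$. More precisely,
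\begin{equation}\label{eq:e}
\|e_t\|\le Cs\delta/k+\ell_t,\qquad\ell_t\ge0,\qquad\sum_{t=n_0}^T\ell_t\le Cs.
\end{equation}
The terms $\ell_t$ collect the variations of $\gamma_t$, of $t^{-1/2}$, and of $\hat\eta_t$ before time $n$.

\section{Proof of Theorem~\ref{th:ls}}\label{app:ls}

\textbf{The problem}\quad
Let $\mu=k^{-1/2}$. Then $\mu\le\zeta$, $\delta\mu=\zeta\eps_T$ and $s\le\zeta\delta\mu$. Let $\Phi\ge0$ be convex and differentiable, with $\Phi(0)=0$ and $\|\nabla\Phi\|\le\alpha/(8U)$ on $\F=[-r,r]^2$. We choose it at the end. Put
\[
f(x)=\mu|x_1-x_2|+\Phi(x),\qquad\sigma_t=\operatorname{sign}(x_{t,1}-x_{t,2}),\qquad
\bar g_t=\mu\sigma_t(1,-1)+\nabla\Phi(x_t),
\]
where $\operatorname{sign}0=0$. Then $\bar g_t\in\partial f(x_t)$ and $\|\bar g_t\|_\infty\le\alpha/(4U)$.

Let $\bar\eta$ be the midpoint of $[\eta_l(T),\eta_u(T)]$ and $\omega=\eta_l(T)\delta/2$ its half-length. Define
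\[
u_{n-1}=u_n=0,\qquad u_{t+1}=u_t+\frac{\sigma_t-u_t}k\quad(t\ge n),\qquad
\rho_t=(\bar\eta-\omega u_t,\ \bar\eta+\omega u_t).
\]
We have $|u_t|\le1$, so Lemma~\ref{lem:steer} applies. Both $A_t$ and $u_{t+1}$ are known before $g_t$ is drawn.

For $t<n_0$ let $g_t=\bar g_t=0$, so that the iterate stays at $0$. For $t\ge n_0$ draw $g_{t,i}\in\{\pm A_{t,i}\}$ with conditional mean $\bar g_{t,i}$, independently for $i=1,2$. The coordinates of $\xi_t=g_t-\bar g_t$ are bounded and have conditional variance at least $3\alpha^2/(16U^2)$. These gradients come from the convex losses $f_t=f+\langle\xi_t,\cdot\rangle$.

Write $\Av Z_t=(T-n+1)^{-1}\sum_{t=n}^T\E Z_t$. We claim that
\begin{equation}\label{eq:claim}
\Gamma:=\Av\big(\|\nabla\Phi(x_t)\|+\delta\mu\,\mathbf 1\{\|x_t\|_\infty>r/2\}\big)>\zeta\delta\mu.
\end{equation}
Suppose to the contrary that $\Gamma\le\zeta\delta\mu$.

\medskip\noindent
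\textbf{Step 1: the projection is negligible.}
Let $\Psi(x)=\sum_i(|x_i|-r/2)_+^2$. Its gradient is $2$-Lipschitz. The projection onto the box acts coordinatewise, so $\langle\nabla\Psi(x_{t+1}),\nu_t\rangle=r\|\nu_t\|_1$. Hence \eqref{eq:X} gives
\[
\Psi(X_{t+1})-\Psi(X_t)\le-\langle\nabla\Psi(x_t),\eta_t\odot g_t\rangle-r\|\nu_t\|_1+C\|e_t\|+Cs^2.
\]
We have $\sigma_t(\partial_1\Psi-\partial_2\Psi)(x_t)\ge0$, and $\nabla\Psi$ vanishes on $[-r/2,r/2]^2$. Therefore
\[
-\langle\nabla\Psi(x_t),\eta_t\odot\bar g_t\rangle\le Cs\big(\|\nabla\Phi(x_t)\|+\delta\mu\,\mathbf 1\{\|x_t\|_\infty>r/2\}\big).
\]
By \eqref{eq:e}, $\Av\|e_t\|\le Cs(\delta\mu^2+s^2)\le C\zeta s\delta\mu$. Averaging the inequality for $\Psi$ now gives $\Av\|\nu_t\|\le C\zeta s\delta\mu$. Thus, with $\tilde e_t=e_t-\nu_t-\eta_t\odot\nabla\Phi(x_t)$,
\begin{equation}\label{eq:red}
X_{t+1}=X_t-\eta_t\odot\big(\mu\sigma_t(1,-1)+\xi_t\big)+\tilde e_t,\qquad\Av\|\tilde e_t\|\le C\zeta s\delta\mu.
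\end{equation}

\noindent
\textbf{Step 2: the iterate leaves the diagonal.}
Let $Y_t=(\mu/s)(X_{t,1}-X_{t,2})$. By \eqref{eq:red}, $Y_{t+1}-Y_t=Z_t+Z_t'$, where $\Av|Z'_t|\le C\zeta\mu^2$ and
\[
Z_t=-\frac{\mu}{s\sqrt t}\big(2\bar\eta\mu\sigma_t+\rho_{t,1}\xi_{t,1}-\rho_{t,2}\xi_{t,2}\big).
\]
So $|Z_t|\le C\mu$, $|\E_tZ_t|\le C\mu^2$ and $\E_tZ_t^2\ge c\mu^2$. For $\psi\in\{-\cos,\tanh\}$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\E_t\psi(Y_{t+1})-\psi(Y_t)=\psi'(Y_t)\E_tZ_t+\tfrac12\psi''(Y_t)\E_tZ_t^2+O(\mu^3+\E_t|Z'_t|).
\end{equation}
Let $H_t=\tanh Y_t$. Both $|\sin y|$ and $1-\cos y$ are at most $C|\tanh y|$. For $\psi=-\cos$, the first two terms on the right are therefore at least $\mu^2(c-C|H_t|)$. Averaging and dividing by $\mu^2=1/k$ gives $Ck/T\ge c-C\Av|H_t|-C\zeta$. By \eqref{eq:scales}, $\Av|H_t|\ge c$.

\medskip\noindent
\textbf{Step 3: the learning rates correlate with the side.}
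The number $(\mu/s)(x_{t,1}-x_{t,2})$ has sign $\sigma_t$ and is within $C\mu$ of $Y_t$. So $\sigma_tH_t\ge|H_t|-C\mu$, and $\Av(\sigma_tH_t)\ge c$. Substituting $\sigma_t=u_t+k(u_{t+1}-u_t)$ and summing by parts,
\[
\sum_{t=n}^T\sigma_tH_t=\sum_{t=n}^Tu_tH_t-k\sum_{t=n}^Tu_{t+1}(H_{t+1}-H_t)+O(k).
\]
By \eqref{eq:taylor}, $|\E_t(H_{t+1}-H_t)|\le C(\mu^2+\E_t|Z'_t|)$. Since $u_{t+1}$ is known before $g_t$ and $|u_{t+1}|\le|u_t|+2/k$, we get $c\le C\Av|u_t|+C\zeta$. Hence $\Av u_t^2\ge c$. Next,
\[
u_{t+1}^2-u_t^2\le\frac2k(u_t\sigma_t-u_t^2)+\frac4{k^2}.
\]
Summing from $u_n=0$ yields $\Av(u_t\sigma_t)\ge\Av u_t^2-2/k\ge c$.

\medskip\noindent
\textbf{Step 4: the drift along the diagonal.}
Let $Q_t=X_{t,1}+X_{t,2}$. By \eqref{eq:red},
\[
\sqrt t\,\E_t(Q_{t+1}-Q_t)=2\omega\mu u_t\sigma_t+O(\E_t\|\tilde e_t\|/s).
\]
Since $Q_t$ is bounded, summation by parts gives $|\sum_{t=n}^T\sqrt t(Q_{t+1}-Q_t)|\le C\sqrt T$. With $\omega\ge L\delta/2$ and Step~3, we obtain
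\[
c\delta\mu\le Cs+C\zeta\delta\mu\le C\zeta\delta\mu.
\]
This is false for small $\zeta$, which proves \eqref{eq:claim}.

\medskip\noindent
\textbf{Step 5: the choice of $\Phi$.}
Fix such a $\zeta$, so that $\Gamma\ge c\eps_T$. Below, $\lambda>0$ is a constant small enough for the required bound on $\nabla\Phi$.

For $p<\infty$ take $\Phi=\lambda\|x\|^p$. Then $f$ has growth $(p,\lambda)$ and $\Gamma\le C\Av\|x_t\|^{p-1}$. Jensen's inequality gives $\Av\Phi(x_t)\ge c\eps_T^{p'}$.

For $p=\infty$ take $\Phi=\lambda\eps_T\|x\|^2$. Then $\Gamma\le C\eps_T\Av\|x_t\|$, so $\Av\|x_t\|\ge c$ and $\Av\Phi(x_t)\ge c\eps_T$.

In both cases $f-f^*\ge\Phi$, and the theorem follows.\qed

\begin{remark}
On $[-r,r]^3$ the law of $g_t$ can be made a function of $x_t$ alone. Let $f$ ignore the third coordinate, and put $g_{t,3}=\pm h$ with an independent fair sign. Here $h>0$ depends on the history and on $g_{t,1},g_{t,2}$. If all these values are small, the third learning rate stays at its upper bound and the third coordinate stays interior. Then $x_{t+1,3}$ is a nonconstant affine function of $h$. There are finitely many histories up to time $T$. Choose the values $h$ one at a time, each avoiding a finite set, so that all histories have distinct third coordinates. Now $x_t$ determines the history. At all other points the oracle returns an exact subgradient.
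\end{remark}

\section{Proof of Theorem~\ref{th:lo}}\label{app:lo}

Let $\bar h$ be the midpoint of $[1/\eta_u(T),1/\eta_l(T)]$ and $\omega=\delta/(2\eta_u(T))$ its half-length. Put
\[
\phi_t=\frac{(t-n)_+}k,\qquad\frac1{\rho_t}=\bar h+\omega\cos\phi_t,\qquad
B=\zeta\min\{1,sk\},\qquad X_t^\circ=B\sin\phi_t.
\]
Take $A_t$ from Lemma~\ref{lem:steer}. The losses are $f_t(x)=g_tx$, with $g_t=0$ for $t<n_0$. For $t\ge n_0$, let $g_t=A_t$ if $X_t\ge X^\circ_t$ and $g_t=-A_t$ otherwise.

\medskip\noindent
\textbf{The iterate follows $X^\circ_t$.}
We have $\eta_tA_t\ge cs$ and $|X^\circ_{t+1}-X^\circ_t|\le B/k\le\zeta s$. For small $\zeta$, the step $\eta_tA_t$ therefore exceeds $|X^\circ_{t+1}-X^\circ_t|+Cs\delta/k$. When $\nu_t=0$, \eqref{eq:X} and \eqref{eq:e} give
\[
|X_{t+1}-X^\circ_{t+1}|\le\max\{|X_t-X^\circ_t|,\,2\eta_tA_t\}+\ell_t.
\]
Until the projection first acts, we thus have $|X_t-X^\circ_t|\le Cs$ and $|x_t-\eta_tm_t|\le\zeta+Cs<r$. So it never acts, and $X_t=X^\circ_t+O(s)$ throughout.

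\medskip\noindent
\textbf{The regret against $r$.}
Let $\Lambda_t=1/\eta_t$, so that $g_t=\Lambda_t(X_t-X_{t+1}+e_t)$. We use $|x_t-X_t|\le Cs$, \eqref{eq:e}, and
\[
2(X_t-X_{t+1})(X_t-r)\ge(X_t-r)^2-(X_{t+1}-r)^2.
\]
The total variation of $\Lambda_t$ on $[n_0,n]$ is $O(\sqrt T)$ by Lemma~\ref{lem:steer}. Summation by parts gives
\[
R_T\ge\sum_{t=n_0}^Tg_t(x_t-r)\ge\frac12\sum_{t=n+1}^T(\Lambda_t-\Lambda_{t-1})(X_t-r)^2-C\big(\sqrt T+T\delta/k\big).
\]
For $t>n$,
\begin{align*}
\Lambda_t-\Lambda_{t-1}&=-\frac{\omega\sqrt t}k\big(\sin\phi_t+O(1/k)\big)+O(s),\\
(X_t-r)^2&=r^2-2rB\sin\phi_t+B^2\sin^2\phi_t+O(s).
\end{align*}
The contribution of $r^2$ telescopes to $O(\sqrt T)$. Since $B\le r$ and $B/k\le s$, the rest of each product is at least
\[
\frac{\omega\sqrt t}k\big(rB\sin^2\phi_t-Cs\big)-Cs.
\]
Also $|\sum_{t=n+1}^T\cos2\phi_t|\le1/\sin(1/k)\le2k$, so $\sum_{t=n+1}^T\sin^2\phi_t\ge cT$ by \eqref{eq:scales}. Hence
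\[
R_T\ge\frac{T\delta}k\Big(\frac{cB}s-C\Big)-C\sqrt T.
\]
By \eqref{eq:scales}, $B/s=\zeta\min\{\sqrt T,k\}\ge c/\zeta$ and
\[
\frac{\delta B}{ks}=\zeta\min\big\{\zeta^2\sqrt T\min\{\delta,\theta\},\ \delta\big\}\ge\zeta^3\bar\eps_T.
\]
For small $\zeta$ we obtain $R_T\ge c\zeta^3T\bar\eps_T-C\sqrt T$. The hypothesis gives $\sqrt T\le\zeta^4T\bar\eps_T$, so fixing a small $\zeta$ finishes the proof.\qed

\section{Proof of Theorem~\ref{th:main}}

\subsection{Stochastic problems}

Let $\varphi_t=\E f(x_t)-f^*\in[0,GD]$.

\begin{lemma}\label{lem:epoch}
If the band is $(L,U)$-bounded from time $N$ and $N\le a\le b<4N$, then
\[
S:=\sum_{t=a}^b\varphi_t\le C\big(\sqrt N+N\eps_N^{p'}\big)+\tfrac12N\varphi_a.
\]
\end{lemma}

\begin{proof}
Write $\delta=\delta_N$ and $\theta=\theta_N$. On $[a,b]$ we have $c\le s_t\sqrt N\le C$. By Lemma~\ref{lem:J}, there is a constant $K\ge1$ such that for $t>a$,
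\begin{equation}\label{eq:dJ}
\E_t(J_t-J_{t-1})\preceq K\theta I,\qquad
\E_t\|J_t-J_{t-1}\|_{\mathrm{op}}\le C\theta+\delta_{t-1}-\delta_t.
\end{equation}

Let $y_t\in\F$ be known before $g_t$ is drawn, with $\E\|y_{t+1}-y_t\|^2\le G^2s_a^2$. Apply Lemma~\ref{lem:mom} with $\pi_t=s_t$ and $h_t=x_t-y_t$. By Cauchy--Schwarz, its right side has expectation at most $Cs_a+CNs_a^2\le C$. Convexity and Lemma~\ref{lem:step} then give
\begin{equation}\label{eq:basic}
\sum_{t=a}^bs_t\E[f(x_t)-f(y_t)]\le C+\frac12\sum_{t=a}^b\E\big[\|x_t-y_t\|_{J_t}^2-\|x_{t+1}-y_t\|_{J_t}^2\big].
\end{equation}
First take $y_t$ to be a fixed minimizer. Summation by parts and \eqref{eq:dJ} give $S\le C\sqrt N(1+\theta N)$. If $\delta=0$, then $J_t=I$ and $S\le C\sqrt N$. We may therefore assume $\delta>0$ and $\theta N\ge U/L$. Define the positive real number $k=\delta L/(KU\theta)$. It satisfies
\begin{equation}\label{eq:k}
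K\theta k\le1,\qquad k\le\delta/\theta\le N,\qquad\delta/k\le C\theta.
\end{equation}

\noindent
\textbf{Step 1: the iterate stays near its moving average.}
Define
\[
z_a=x_a,\qquad z_t=\frac{kz_{t-1}+x_t}{k+1},\qquad w_t=x_t-z_t,\qquad W=\sum_{t=a}^b\E\|w_t\|^2.
\]
Then $z_t\in\F$, $w_a=0$, and for $t>a$,
\[
z_t-z_{t-1}=\frac{w_t}k,\qquad x_t-z_{t-1}=\Big(1+\frac1k\Big)w_t,\qquad w_t=\frac k{k+1}(w_{t-1}+x_t-x_{t-1}).
\]
Induction with Minkowski's inequality gives
\begin{equation}\label{eq:crude}
\E\|w_t\|^2\le k^2G^2s_a^2.
\end{equation}
So $W\le Ck^2$, and we may take $y_t=z_t$ in \eqref{eq:basic}.

By convexity, $f(x_t)-f(z_t)\ge k(f(z_t)-f(z_{t-1}))$ for $t>a$. Since $s_t$ decreases and $f(z_t)\ge f^*$, summation by parts shows that the left side of \eqref{eq:basic} is at least $-ks_a\varphi_a$. On the right side we use
\[
\|x_{t+1}-z_t\|_{J_t}^2\ge\|w_{t+1}\|_{J_t}^2+\frac2k\|w_{t+1}\|^2.
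\]
As $w_t$ is known before $g_t$, \eqref{eq:dJ} and \eqref{eq:k} bound that side by
\[
C+\frac12\sum_{t=a+1}^b\E\langle(J_t-J_{t-1})w_t,w_t\rangle-\frac Wk\le C-\frac W{2k}.
\]
Hence $W\le Ck+2k^2s_a\varphi_a$. With $\hat k=\min\{k,\sqrt k\}$, the two bounds on $W$ give
\begin{equation}\label{eq:W}
\sqrt W\le C\big(\hat k+kN^{-1/4}\sqrt{\varphi_a}\big).
\end{equation}

\noindent
\textbf{Step 2: the cost of the changing metric.}
Now let $y_t$ be the Euclidean projection of $z_t$ onto $\mathcal S$. Put
\[
q_t=z_t-y_t,\qquad h_t=x_t-y_t=w_t+q_t,\qquad r_t=\dist(x_t,\mathcal S)+\|w_t\|.
\]
Then $\|q_t\|\le r_t$ and $\|h_t\|\le2r_t$. A Euclidean projection $\Pi$ onto a closed convex set is monotone, and both $\Pi$ and $I-\Pi$ are nonexpansive. Therefore
\[
\langle w_t,y_t-y_{t-1}\rangle\ge0,\qquad\|y_t-y_{t-1}\|\le\|w_t\|/k,\qquad\|q_t-q_{t-1}\|\le\|w_t\|/k.
\]
In particular \eqref{eq:basic} applies. Reindexing its right side gives
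\[
\sum_{t=a}^bs_t\varphi_t\le C+\tfrac12\E[\Sigma_1+\Sigma_2+\Sigma_3],
\]
where, with all sums over $a<t\le b$,
\begin{gather*}
\Sigma_1=\sum\big(\|x_t-y_t\|_{J_{t-1}}^2-\|x_t-y_{t-1}\|_{J_{t-1}}^2\big),\\
\Sigma_2=\sum\langle(J_t-J_{t-1})w_t,h_t+q_t\rangle,\qquad
\Sigma_3=\sum\langle(J_t-J_{t-1})q_t,q_t\rangle.
\end{gather*}
Write $J_t=I+B_t$, so that $0\preceq B_t\preceq\delta I$. The identity part of a term of $\Sigma_1$ is
\[
\|z_t-y_t\|^2-\|z_t-y_{t-1}\|^2-2\langle w_t,y_t-y_{t-1}\rangle\le0.
\]
Its $B_{t-1}$ part is at most $2\delta\|h_t\|\|y_t-y_{t-1}\|$. Thus $\Sigma_1\le(4\delta/k)\sum r_t\|w_t\|$.

The vectors in $\Sigma_2$ are bounded and known before $g_t$. The differences $\delta_{t-1}-\delta_t$ sum to at most $\delta$. So \eqref{eq:dJ} gives $\E\Sigma_2\le C+C\theta\sum\E[r_t\|w_t\|]$.

For $\Sigma_3$ we sum by parts once more:
\begin{align*}
\Sigma_3&=\|q_b\|_{B_b}^2-\|q_a\|_{B_a}^2+\sum\big(\|q_{t-1}\|_{B_{t-1}}^2-\|q_t\|_{B_{t-1}}^2\big)\\
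&\le C+\frac{2\delta}k\sum r_t\|w_t\|+\frac\delta{k^2}\sum\|w_t\|^2.
\end{align*}
The last term has expectation at most $C$ by \eqref{eq:crude}.

Let $P=\sum_{t=a}^b\E\dist(x_t,\mathcal S)^2$. Using $\delta/k\le C\theta$ and Cauchy--Schwarz, we conclude that
\begin{equation}\label{eq:S}
S\le C\sqrt N\big(1+\theta\sqrt W(\sqrt P+\sqrt W)\big).
\end{equation}

\noindent
\textbf{Step 3: combining the estimates.}
We have $P,W\le CN$ and $\hat k^2\le k\le N$. Applying \eqref{eq:W} twice gives
\[
\sqrt W(\sqrt P+\sqrt W)\le C\hat k(\sqrt P+\sqrt W)+CkN^{1/4}\sqrt{\varphi_a}
\le C\big(\hat k\sqrt P+k+kN^{1/4}\sqrt{\varphi_a}\big).
\]
By \eqref{eq:k}, $\theta k\le1$ and $\theta\hat k\le\min\{\delta,\sqrt{\delta\theta}\}=\eps_N$. So \eqref{eq:S} becomes
\[
S\le C\sqrt N+C\eps_N\sqrt{NP}+CN^{3/4}\sqrt{\varphi_a}.
\]
The last term is at most $N\varphi_a/4+C\sqrt N$. If $p=\infty$, the middle term is at most $CN\eps_N$. If $2\le p<\infty$, growth and Jensen's inequality give $P\le CN^{1-2/p}S^{2/p}$. By Young's inequality the middle term is then at most
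\[
C\eps_NN^{1/p'}S^{1/p}\le S/2+CN\eps_N^{p'}.
\]
Rearranging proves the lemma.
\end{proof}

Suppose the band is $(L,U)$-bounded from an integer time $\tau$. Let $S_j$ be the sum of $\varphi_t$ over $2^j\tau\le t<2^{j+1}\tau$ with $t\le T$. For $N=2^j\tau$ with $2N\le T$, let $a$ minimize $\varphi_t$ over $[N,2N)$, and let $b=\min\{T,4N-1\}$. Then $N\varphi_a\le S_j$, and Lemma~\ref{lem:epoch} gives
\[
S_{j+1}\le C(\sqrt N+N\eps_N^{p'})+S_j/2.
\]
Summing over $j$ and rearranging,
\begin{equation}\label{eq:sum}
\sum_{t=\tau}^T\varphi_t\le2S_0+C\sum_{N=2^j\tau\le T}\big(\sqrt N+N\eps_N^{p'}\big).
\end{equation}
Take $\tau=1$, so that $S_0\le GD$. Since $\eps_t$ does not increase, $N\eps_N^{p'}\le2\sum_{N/2<t\le N}\eps_t^{p'}$. This proves (a).

\subsection{Online problems}

Let the band be $(L,U)$-bounded from time $N$, and let $N\le b<2N$. Fix $x\in\F$ and put $h_t=x_t-x$. Lemma~\ref{lem:step} and Lemma~\ref{lem:mom} with $\pi_t=1$ give
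\[
\sum_{t=N}^b\langle g_t,h_t\rangle\le C\sqrt N+\sum_{t=N}^b\frac{\|h_t\|_{J_t}^2-\|h_{t+1}\|_{J_t}^2}{2s_t}.
\]
We bound the last sum in two ways. First, by Lemma~\ref{lem:J},
\[
J_t/s_t-J_{t-1}/s_{t-1}\preceq C\big(\theta_N\sqrt N+s_t^{-1}-s_{t-1}^{-1}\big)I,
\]
so summation by parts bounds it by $C\sqrt N+C\theta_NN^{3/2}$. Second, split $J_t=I+B_t$. The identity part is at most $D^2/(2s_b)\le C\sqrt N$. Each term of the other part is at most $\delta_ND\|x_{t+1}-x_t\|/s_t\le\delta_NDG$. Taking the better bound,
\begin{equation}\label{eq:online}
\sum_{t=N}^b\langle g_t,x_t-x\rangle\le C(\sqrt N+N\bar\eps_N).
\end{equation}
For $N/2<t\le N$ we have $\bar\eps_N\le\sqrt2\,\bar\eps_t$. Summing \eqref{eq:online} over $N=2^j\le T$ and using convexity proves (b).\qed

\section{Proof of Theorem~\ref{th:def}}

Let $\tau=\lceil1/\theta\rceil$ and $n=\min\{T,2\tau-1\}\le4/\theta$. For \eqref{eq:default} we have $\kappa_t=(1+1/(\theta t))^2$. Since $\beta_2^t\le1/(1+\theta t)$, both versions of the method satisfy $\theta\le\theta_t\le\theta+1/t$.

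\medskip\noindent
\textbf{The first $n$ steps}\quad
Lemma~\ref{lem:step} implies $\langle m_t,x_t-x_{t+1}\rangle\le\sum_i\eta_{t,i}m_{t,i}^2$. So for $x\in\F$, Lemmas~\ref{lem:step} and~\ref{lem:mom} give
\begin{equation}\label{eq:early}
\sum_{t=1}^n\langle g_t,x_t-x\rangle\le C+C\sum_{i=1}^d\Big[\eta_{1,i}^{-1}+\sum_{t=2}^n(\eta_{t,i}^{-1}-\eta_{t-1,i}^{-1})_++\sum_{t=1}^n\eta_{t,i}m_{t,i}^2\Big].
\end{equation}
Fix a coordinate and drop its index. From $v_t\le G^2$ we get $\hat\eta_t\ge\min\{\alpha/G,\alpha^*\}$, so $\eta_t^{-1}\le C\sqrt t$. For $2\le t\le n$ we have $\theta_t\le5/t$ and $\kappa_t/\kappa_{t-1}\ge1-2/t$. Since $\eta_t^{-1}=J_t/s_t$, the first claim of Lemma~\ref{lem:J} yields
\[
\eta_{t-1}^{-1}-\eta_t^{-1}\le(7/t)\,\eta_{t-1}^{-1}\le C/\sqrt t.
\]
The first two terms in the bracket add up to $\eta_n^{-1}$ plus the total decrease of $\eta_t^{-1}$. They are therefore $O(\sqrt n)$.

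For the third term we use
\[
\hat\eta_t\le\alpha^*+\alpha/\sqrt{v_t},\qquad m_t^2\le\sum_{j\le t}\beta_1^{t-j}g_j^2.
\]
The part with $\alpha^*$ is $O(\sqrt n)$. Let $Q_t=\sum_{j\le t}g_j^2$. Terms with $Q_t=0$ vanish and are omitted. As $\beta_2^n\ge4^{-4}$, we have $v_t\ge c\theta Q_t$ without debiasing. With debiasing, $1-\beta_2^t\le\theta t$ gives $v_t\ge cQ_t/t$.

Recall the \textsc{AdaGrad} inequality $g_j^2/\sqrt{Q_j}\le2(\sqrt{Q_j}-\sqrt{Q_{j-1}})$. With debiasing, exchanging the order of summation gives
\[
\sum_{t\le n}\frac{m_t^2}{\sqrt{tv_t}}\le C\sum_{j\le n}\frac{g_j^2}{\sqrt{Q_j}}\le C\sqrt n.
\]
Without debiasing, the same sum is at most $C\theta^{-1/2}\sum_{j\le n}g_j^2/\sqrt{jQ_j}$. Each dyadic block of indices contributes at most $2\sqrt2G$ to the last sum, so the total is $O(\theta^{-1/2}\log(2/\theta))$.

Thus \eqref{eq:early} is at most $C\sqrt n$, plus the stated additional term if there is no debiasing. This bounds the online regret of the first $n$ steps. Taking expectations with $x\in\mathcal S$ gives the same bound for $\sum_{t\le n}\varphi_t$, and hence for $S_0$ in \eqref{eq:sum}.

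\medskip\noindent
\textbf{The later steps}\quad
The band is $(\alpha^*/2,2\alpha^*)$-bounded from time $\tau$. For $t\ge\tau$ we have $\delta_t\le3/(\theta t)$ and $\theta_t\le2\theta$. Therefore
\[
\eps_t\le\sqrt{6/t},\qquad\bar\eps_t\le\big(\delta_t\theta_t\sqrt t\big)^{1/2}\le\sqrt6\,t^{-1/4}.
\]
The upper bounds follow from \eqref{eq:sum} with $p=\infty$, and from \eqref{eq:online} summed over $N=2^j\tau\le T$.

\medskip\noindent
\textbf{Sharpness}\quad
Let $\theta=T^{-3/4}$ with $T$ large. Then $\tau\le T/4$, $\delta_T\ge2T^{-1/4}$ and $\theta_T\sqrt T\ge T^{-1/4}$. Theorem~\ref{th:lo} gives linear losses with $R_T\ge cT^{3/4}$.\qed

\end{document}
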